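# Minimal embeddings for label-free extrinsic means on size-and-(reflection)-shape spaces

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62R30; secondary 62H35, 20C30, 46B85

*Keywords:* Reflection shape; Kendall shape space; Extrinsic means; Equivariant embedding; Symmetric group; Distortion

## Abstract

An extrinsic mean of shapes of $k$-ads in $\mathbb R^p$ is called label-free if it commutes with renumbering of the landmarks. For all $p\ge2$ and $k\ge p+2$, we determine the least dimension of an embedding with a label-free extrinsic mean. It is $\binom k2-1$ for the reflection-shape and size-and-reflection-shape manifolds, and $\binom k2-1+\binom{k-1}p$ for the whole Kendall shape and size-and-shape spaces. Thus the Schoenberg and Veronese–Whitney embeddings of shapes, taken into their affine spans, are minimal, although $2pk$ coordinates suffice for an unrestricted embedding.

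The obstruction is not confined to special configurations. Fix $p\ge3$ and let $k$ be large. A permutation equivariant map of reflection shapes into fewer than $k(k-3)/2$ dimensions, or of Kendall shapes into fewer than $\binom kp-\binom k{p-1}$ dimensions, has Procrustes distortion at least $ck^{1/p}$ on the relabelings of a typical uniformly distributed shape. On sets of shapes of probability tending to one, both thresholds are asymptotically sharp, and the order $k^{1/p}$ is attained up to a power of $\log k$.

## 1. Introduction

This article deals with the number of coordinates needed for an extrinsic analysis of landmark data. An observation is a $k$-ad in $\mathbb R^p$, and we assume throughout that $p\ge2$ and $k\ge p+2$. After centering, a $k$-ad is a $p\times k$ matrix $\xi$ with columns $\xi^1,\dots,\xi^k$, whose rows $\xi_1,\dots,\xi_p$ belong to
$$U=\{v\in\mathbb R^k:\ v^T\mathbf 1_k=0\}.$$
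Let $L_k^p$ be the space of these matrices, and let $\mathbb S$ be its unit sphere, the *preshape sphere*.

The Kendall shape space [2] and the size-and-shape space are
$$\Sigma_p^k=\mathbb S/SO(p),\qquad S\Sigma_p^k=(L_k^p\setminus\{0\})/SO(p).$$
Replacing $SO(p)$ by $O(p)$ and keeping only the $k$-ads in *general position*, those of rank $p$, gives the manifolds $R\Sigma_{p,0}^k$ and $SR\Sigma_{p,0}^k$. Let $M$ be one of these four spaces and $J:M\to\mathbb R^N$ a topological embedding. The *extrinsic mean set* of a distribution $Q$ consists of the points $x\in M$ for which $J(x)$ is nearest to $\int J\,dQ$ [3].

Bandulasiri, Bhattacharya and Patrangenaru [1] base their inference on the Schoenberg embedding $\xi\mapsto\xi^T\xi$ and, in the plane, on the Veronese–Whitney embedding. They reduce the former to $\binom k2$ coordinates [1, Remark 4.2]. They turn to reflection shapes for $p\ge3$ because $\Sigma_p^k$ is then singular and no equivariant embedding of it was available.

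These embeddings look wasteful, since each of the four spaces embeds in $\mathbb R^{2pk}$ by the Menger–Nöbeling theorem. Moreover, their equivariance under $O(k-1)$ or $SU(k-1)$ concerns linear combinations of landmarks, and a practitioner might well give it up. It is harder to give up the following. The landmarks are matched across subjects, but the order in which they are listed is arbitrary, and the mean should not depend on that order. We call such a mean *label-free*.

Our purpose is (a) to show that this requirement alone forces the full dimension of the embeddings in [1], apart from one coordinate when size is retained, and to find the corresponding dimension for Kendall spaces; and (b) to measure the failure of shorter equivariant maps on typical shapes. The minimal dimensions are
$$N_R=\binom k2-1,\qquad N_K=\binom k2-1+\binom{k-1}p \tag{1}$$
for the two reflection manifolds and the two Kendall spaces, respectively. In three dimensions, retaining orientation therefore raises the cost from about $k^2/2$ to about $k^3/6$ coordinates.

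The closest earlier lower bound is due to Lim and Ye [5], who found the minimal $SO(n)$-equivariant embeddings of Grassmannians and flag manifolds for $n\ge17$; see also [6,7]. Since $R\Sigma_{p,0}^k$ contains a Grassmannian, their theorem gives the bound $N_R$ for $SO(k-1)$-equivariant embeddings when $k\ge18$. For finite groups, [5] and Wang [8] give upper bounds. Our hypothesis involves only the finite symmetric group, and it is imposed on the mean rather than on the embedding.

That inner products and $p\times p$ minors separate $SO(p)$-orbits is classical [9]. Blum-Smith et al. [10] modified these invariants to embed $L_k^p/SO(p)$ with distortion at most $2\sqrt2$. The new part of (1) is thus the lower bound. Its proof uses the Borsuk–Ulam theorem in the manner of the theory of isovariant maps [11], and an alternating group obstruction akin to that of Maron et al. [12].

Section 2 passes from label-free means to equivariant maps, and Section 3 proves (1). Section 4 shows that, for fixed $p$ and large $k$, equivariant maps into fewer than about $k^2/2$, respectively $k^p/p!$, dimensions have polynomially large distortion on typical shapes. The argument is a quantitative relative of the representation of exchangeable arrays [13]. Section 5 shows that for $p\ge3$ the thresholds are asymptotically sharp and the exponent of the distortion is optimal. Section 6 returns to the examples of [1]. One construction is deferred to the Appendix.

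## 2. Label-free means and equivariant maps

The symmetric group $\mathfrak S_k$ acts on $M$ by permuting columns. A map $J$ from $M$ to a real representation $V$ of $\mathfrak S_k$ is *equivariant* if $J(\sigma x)=\sigma J(x)$.

Let $J:M\to\mathbb R^N$ be continuous. A *mean based on $J$* is a rule that assigns a set $T(Q)\subset M$ to each finitely supported probability measure $Q$ on $M$, subject to two conditions.

- **(M1)** $T(Q)$ depends only on $\int J\,dQ$.
- **(M2)** For every $x$, every $Q$ and every neighborhood $O$ of $x$, the set $T((1-\varepsilon)\delta_x+\varepsilon Q)$ is nonempty and contained in $O$ for all sufficiently small $\varepsilon>0$.

The mean is *label-free* if $T(\sigma Q)=\sigma T(Q)$ for all $\sigma\in\mathfrak S_k$ and all $Q$.

The extrinsic mean set of a topological embedding is a mean in this sense. Indeed, $M$ is locally compact, so $J(M)$ meets a small closed ball about $J(x)$ in a compact set, and (M2) follows. The definition also covers the MDS mean of Dryden et al. [4], which differs from the Schoenberg extrinsic mean [1, Remark 5.2].

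**Proposition 2.1.** *If there is a label-free mean based on a continuous map $J:M\to\mathbb R^N$, then there is a continuous, injective, equivariant map of $M$ into a representation of dimension at most $N$.*

**Proof.** Let $\mathcal V$ be the space of finitely supported signed measures on $M$ of total mass zero. Put
$$K=\Big\{\nu\in\mathcal V:\int J\,d\nu=0\Big\},\qquad V=\mathcal V\Big/\sum_{\sigma}\sigma K .$$
Then $V$ is a representation of dimension at most $N$. Fix an invariant finitely supported probability measure $Q_*$, and let $J'(x)$ be the class of $\delta_x-Q_*$ in $V$. The map $J'$ is equivariant. It is continuous because $J'(x)$ is an affine function of $J(x)$.

Suppose that $J'(x)=J'(y)$, so that $\delta_x-\delta_y=\nu_1+\dots+\nu_r$ with $\nu_j\in\sigma_jK$. By (M1) and label-freeness, $T(Q)=T(Q')$ whenever $Q-Q'$ lies in one of the spaces $\sigma K$.

Let $Q_0$ be uniform on a finite set containing $x$, $y$ and the supports of the $\nu_j$. For $0<\varepsilon<1$, the segment from $(1-\varepsilon)\delta_y+\varepsilon Q_0$ to $(1-\varepsilon)\delta_x+\varepsilon Q_0$ lies in the relative interior of the simplex of probability measures on this set. For large $s$, its endpoints are therefore joined within the simplex by $s$ repetitions of the steps $(1-\varepsilon)\nu_j/s$, $j=1,\dots,r$. Hence $T$ has the same value at both endpoints. Letting $\varepsilon\to0$ and using (M2), we get $x=y$. ∎

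For extrinsic means of differentiable embeddings one can say more. Let $M_0\subset M$ be the part in general position. It is an open dense manifold, and it is connected because $k-1>p$.

**Proposition 2.2.** *Let $J$ be a topological embedding of $M$ that is $C^1$ on $M_0$ and has a label-free extrinsic mean. Then, after a translation, $J$ is equivariant for a linear action on the span of its image.*

**Proof.** Let $\nu\in K$ and $\sigma\in\mathfrak S_k$, and put $w=\int J\circ\sigma\,d\nu$. Take $y\in M_0$ and $Q=(1-\varepsilon)\delta_y+\varepsilon Q_0$, where $Q_0$ charges every point in the support of $\nu$. For small $\varepsilon$, choose $z\in T(Q)\subset M_0$.

For all small $|t|$ we have $z\in T(Q+t\nu)$, so $\sigma z$ minimizes
$$\Big\|J(\cdot)-\int J\circ\sigma\,dQ-tw\Big\|^2 .$$
The first order conditions for two values of $t$ show that the differential of $\langle w,J\rangle$ vanishes at $\sigma z$. Letting $\varepsilon\to0$, it vanishes at $\sigma y$. Thus $\langle w,J\rangle$ is constant on $M$, and
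$$\|w\|^2=\int\langle w,J\circ\sigma\rangle\,d\nu=0 .$$
So $K$ is invariant, and the map $J'$ of the preceding proof may be identified with $J-\int J\,dQ_*$. ∎

## 3. Minimal embeddings of $R\Sigma_{p,0}^k$, $SR\Sigma_{p,0}^k$, $\Sigma_p^k$ and $S\Sigma_p^k$

Let $\tilde H=I_k-k^{-1}\mathbf 1_k\mathbf 1_k^T$, and define
$$J_R(\xi)=\xi^T\xi-\frac{\|\xi\|^2}{k-1}\tilde H,\qquad J_K(\xi)=\big(J_R(\xi),\ \xi_1\wedge\dots\wedge\xi_p\big). \tag{2}$$
The values of $J_R$ are traceless symmetric operators on $U$, which form a space of dimension $N_R$. The exterior product lies in $\Lambda^pU$, so $J_K$ has $N_K$ coordinates.

Since $p<k-1$, the least eigenvalue of $J_R(\xi)$ on $U$ is $-\|\xi\|^2/(k-1)$. Hence $J_R(\xi)$ determines $\xi^T\xi$, and so the $O(p)$-orbit of $\xi$. This orbit is a single $SO(p)$-orbit if $\operatorname{rk}\xi<p$. Otherwise it consists of two, on which the exterior product takes opposite nonzero values. Both maps are proper on $L_k^p$, so they induce topological embeddings of the respective spaces.

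They are also immersions in general position. If $\eta$ is in the kernel of the differential of $J_R$ at $\xi$, then $\xi^T\eta+\eta^T\xi$ is a multiple of $\tilde H$. Evaluating on $U\cap\ker\xi$ shows that the multiple is zero, whence $\eta=A\xi$ with $A$ skew-symmetric.

Finally, both maps are equivariant for orthogonal actions of $O(U)\supset\mathfrak S_k$. Their extrinsic means are therefore label-free.

**Theorem 3.1.** *Let $p\ge2$ and $k\ge p+2$. Suppose that $M$ has a label-free mean based on a continuous map into $\mathbb R^N$.*

*(a) If $M$ is $R\Sigma_{p,0}^k$ or $SR\Sigma_{p,0}^k$, then $N\ge N_R$.*

*(b) If $M$ is $\Sigma_p^k$ or $S\Sigma_p^k$, then $N\ge N_K$.*

*The extrinsic means of the embeddings (2) attain these bounds.*

By Proposition 2.1, and by restriction to size one, it suffices to bound $\dim V$ for a continuous injective equivariant map $J$ from $R\Sigma_{p,0}^k$ or $\Sigma_p^k$ into $V$. The configurations written below are understood to be centered and scaled.

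### 3.1. Representations of the symmetric group

We use the following standard facts [15]. The irreducible representations $V_\lambda$ are indexed by the partitions $\lambda$ of $k$. Passing to the conjugate partition $\lambda'$ multiplies $V_\lambda$ by the sign character. The *hooks* are the representations $V_{(k-j,1^j)}=\Lambda^jU$.

By *Pieri's rule*, the restriction of $V_\lambda$ to $\mathfrak S_j\times\mathfrak S_{k-j}$ contains $V_\mu\otimes1$ exactly when $\lambda$ arises from $\mu$ by adding boxes in distinct columns. The restriction to $\mathfrak S_j$ contains $V_\mu$ exactly when the diagram of $\lambda$ contains that of $\mu$.

Up to conjugation, the non-hooks of dimension less than $N_R$ are
$$(k-2,2),\quad(3,3),\quad(4,3),\quad(4,4),\quad(5,5), \tag{3}$$
of dimensions $k(k-3)/2$, $5$, $14$, $14$ and $42$. For $k\le14$ this is read from the tables of character degrees. For $k\ge15$ it follows from Rasala's theorem [16] that $\dim V_\lambda\ge k(k-1)(k-5)/6$ whenever $\lambda_1,\lambda_1'\le k-3$. Apart from $V_{(2,2)}$, every irreducible representation has dimension $1$ or at least $k-1$.

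Let $D=\langle(12),(13)(24)\rangle\subset\mathfrak S_4$. The permutation representation on $\mathfrak S_4/D$ is $1\oplus V_{(2,2)}$. Consequently, a vector fixed by $D$ but not by $\mathfrak S_4$ generates an $\mathfrak S_4$-module containing $V_{(2,2)}$.

Let $n(V)$ be the dimension of the $(-1)$-eigenspace of $\omega=(12)(34)$ on $V$. It is additive, unchanged by conjugation, and zero on one-dimensional representations. The representation $V_{(k-j,j)}$ is the difference of the permutation representations on $j$-subsets and on $(j-1)$-subsets. Counting the two-element orbits of $\omega$ on subsets gives
$$n(V_{(k-j,j)})=2\binom{k-4}{j-1}-2\binom{k-4}{j-4}. \tag{4}$$

### 3.2. Reflection shapes

**Proof of Theorem 3.1(a).** The vectors of $U$ whose first four coordinates agree form a space of dimension $k-4\ge p-2$. Choose independent vectors $v_3,\dots,v_p$ in it. The fixed space $U^\omega$ has dimension $k-3$. For $a,b\in U^\omega$, let $x(a,b)$ be the reflection shape with rows
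$$e_1-e_2+a,\qquad e_3-e_4+b,\qquad v_3,\ \dots,\ v_p .$$
These rows are always independent.

The shape $x(0,0)$ is fixed by $D$. It is not fixed by $\mathfrak S_4$, since its row space contains $e_1-e_2$ but not $e_1-e_3$. So the restriction of $V$ to $\mathfrak S_4$ contains $V_{(2,2)}$, and $V=W\oplus V'$ with $W$ an irreducible non-hook.

Next, $\omega x(a,b)=x(-a,-b)$. Comparing Gram matrices shows that this shape differs from $x(a,b)$ unless $a=b=0$. Therefore
$$(a,b)\mapsto J(x(a,b))-J(x(-a,-b))$$
is a continuous, odd, nowhere vanishing map from the unit sphere of $U^\omega\times U^\omega$ to the $(-1)$-eigenspace of $\omega$ on $V$. The Borsuk–Ulam theorem gives
$$n(V)\ge2(k-3). \tag{5}$$

Suppose that $\dim V<N_R=k(k-3)/2+(k-1)$. Then, up to conjugation, $W$ appears in (3). We use (4) to exclude the cases.

* If $W$ is of type $(k-2,2)$ or $(4,3)$, then $\dim W=k(k-3)/2$ and $n(W)=2(k-4)$. As $\dim V'<k-1$, we have $n(V')=0$, contradicting (5).
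* If $W$ is of type $(3,3)$, then $\dim V'\le8$. So $V'$ has at most one constituent of dimension above one, and it is of type $(5,1)$ or $(3,3)$. Hence $n(V)\le2+2<6$.
* If $W$ is of type $(4,4)$, then $\dim V'\le12$. So $V'$ has at most one constituent of dimension above one, and it is of type $(7,1)$. Hence $n(V)\le6+2<10$.
* If $W$ is of type $(5,5)$, then $\dim V'\le1$, and by Pieri's rule $W$ has no nonzero vector fixed by $\mathfrak S_6$. Some shape $x$ of rank $p$ is fixed by $\mathfrak S_6$. For $p\le4$, let six landmarks coincide. For $p\ge5$, take a regular simplex and put the other landmarks at its center. Then $J(x)\in V'$, so $x$ is fixed by the alternating group. This group acts irreducibly on $U$, which forces the row space of $x$ to be all of $U$, contrary to $p<k-1$. ∎

### 3.3. Kendall shapes

**Proof of Theorem 3.1(b).** We find three families of constituents of $V$, with no isomorphism type in common.

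*The representation $U$.* The collinear shape $(1,0,\dots,0)$ has stabilizer $\mathfrak S_{k-1}$. Its image generates a quotient of $1\oplus U$ on which the action is nontrivial, so $V$ contains $U$.

*A non-hook.* Since $p\ge2$, a collinear configuration and its negative differ by a rotation. Thus the collinear shape $(1,1,-1,-1,0,\dots,0)$ is fixed by $D\times\mathfrak S_{k-4}$, but not by $\mathfrak S_4$. By Pieri's rule, $V$ contains one of
$$V_{(k-2,2)},\qquad V_{(k-3,2,1)}\ \ (k\ge5),\qquad V_{(k-4,2,2)}\ \ (k\ge6).$$
Their dimensions are $k(k-3)/2$, $k(k-2)(k-4)/3$ and $k(k-1)(k-4)(k-5)/12$. Each is at least $k(k-3)/2$, except for the last when $k=6$.

For $k=6$, use the collinear shape $(1,1,1,-1,-1,-1)$ instead. The permutation representation on its ten relabelings is $1\oplus V_{(4,2)}$, so $V$ contains $V_{(4,2)}$. In every case $V$ contains a non-hook of dimension at least $k(k-3)/2$.

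*Higher hooks.* We show that the constituents $\Lambda^jU$ with $j\ge2$ contribute at least $\binom{k-1}p$ dimensions. Consider two shapes $x_j$, for $j=p$ and $j=p+1$. In $x_p$, the first $p$ landmarks are the standard basis of $\mathbb R^p$. In $x_{p+1}$, the first $p+1$ landmarks form a regular simplex centered at the origin. In both, the remaining landmarks are at the origin.

An even permutation of the first $j$ labels fixes $x_j$. An odd one carries it to its mirror image, which is a different Kendall shape. So the nonzero vector $J(x_j)-(12)J(x_j)$ transforms under $\mathfrak S_j\times\mathfrak S_{k-j}$ by $\mathrm{sign}\otimes1$. By Pieri's rule, $V$ contains $\Lambda^{j-1}U$ or $\Lambda^jU$.

It follows that $V$ contains $\Lambda^pU$, or else both $\Lambda^{p-1}U$ and $\Lambda^{p+1}U$. For $p\ge3$ this suffices, because with $q=k-1-p\ge1$,
$$\frac{\binom{k-1}{p-1}+\binom{k-1}{p+1}}{\binom{k-1}p}=\frac p{q+1}+\frac q{p+1}\ge1 .$$
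For $p=2$ and $k\ge6$ it suffices because $\binom{k-1}3\ge\binom{k-1}2$.

For $p=2$ and $k=4,5$, take the regular $k$-gon. The difference between its image and the image of its mirror image transforms by the orientation character $\epsilon$ of the dihedral group. The representation induced by $\epsilon$ has dimension $3$ for $k=4$ and $12$ for $k=5$. The vectors $\sum_ie_i\wedge e_{i+j}$, with $1\le j<k/2$ and indices modulo $k$, show that $\Lambda^2U$ contains $\epsilon$ at least once and at least twice, respectively. By Frobenius reciprocity and a count of dimensions, the induced representation is a multiple of $\Lambda^2U$. Hence $V$ contains $\Lambda^2U$.

Adding the three contributions gives
$$\dim V\ge(k-1)+\frac{k(k-3)}2+\binom{k-1}p=N_K .\qquad∎$$

**Remark 3.1.** On $R\Sigma_{p,0}^k$, the map $J_R$ is a translate of the Schoenberg embedding. For $p=2$ we have $N_K=(k-1)^2-1$, which is the dimension of the affine span of the Veronese–Whitney embedding. Both are therefore minimal. Their versions with size in [1] exceed the minimum by exactly one dimension.

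## 4. Distortion of equivariant maps on typical shapes

The configurations used in Section 3 are symmetric, and many have coincident landmarks. One might hope that a much shorter equivariant map would serve well for all but a small proportion of shapes. We show that it cannot.

From now on $p$ is fixed and $k$ is sufficiently large. The letters $c,C$ denote positive constants depending only on $p$. Matrix norms are Hilbert–Schmidt unless marked otherwise, and $s_p$ is the $p$th singular value. Probabilities on $\mathbb S$ refer to the uniform distribution.

For $G=O(p)$ or $SO(p)$, the Procrustes distance is
$$d_G(u,v)=\min_{R\in G}\|u-Rv\| .$$
Let $J$ map a subset of $\mathbb S/G$ into a Euclidean space. Its *distortion* is the infimum of $L/\alpha$ over constants for which
$$\alpha\,d_G(u,v)\le\|J(u)-J(v)\|\le L\,d_G(u,v) \tag{6}$$
holds on that subset. Put
$$D_j=\binom kj-\binom k{j-1},\qquad w_k=\begin{cases}k^{-1/2}\log k,&p=2,\\ k^{-1/p},&p\ge3.\end{cases}$$

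**Theorem 4.1.** *For fixed $p\ge2$ and large $k$, there is a set $\mathcal T\subset\mathbb S$ of probability at least $1-\exp(-kw_k^2)$ with the following property. Let $V$ be a Euclidean space with a linear action of $\mathfrak S_k$, and assume that either*

*(a) $G=O(p)$ and $\dim V<D_2=k(k-3)/2$, or*

*(b) $G=SO(p)$ and $\dim V<D_p$.*

*Then for every $x\in\mathcal T$, every equivariant map from the relabelings $\{[\sigma x]:\sigma\in\mathfrak S_k\}\subset\mathbb S/G$ into $V$ has distortion at least $c/w_k$.*

In case (b), what is lost is orientation.

**Theorem 4.2.** *For fixed $p\ge2$ and large $k$, let $J:\Sigma_p^k\to V$ be $L$-Lipschitz and equivariant for an orthogonal action, with $\dim V<D_p$. If $u$ is a uniform preshape and $\rho$ is a reflection of $\mathbb R^p$, then*
$$E\|J(u)-J(\rho u)\|^2\le CL^2w_k^2,\qquad\text{whereas}\qquad E\,d_{SO(p)}(u,\rho u)\ge c .$$

We need two lemmas. The first is known (see [16]), and we include a short proof.

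**Lemma 4.1.** *For fixed $j$ and large $k$, if $\dim V_\lambda<D_j$ then $\max(\lambda_1,\lambda_1')>k-j$.*

**Proof.** We may assume $\lambda_1\ge\lambda_1'$, so that $\lambda_1\ge\sqrt k$. Suppose that $i=k-\lambda_1\ge j$, and put $q=\min(i,2j+1)$.

Given a standard tableau of shape $(\lambda_1,q)$, keep its first row, and fill the lower rows of $\lambda$ one after another with the remaining numbers in increasing order. This is an injection into the standard tableaux of shape $\lambda$. Hence
$$\dim V_\lambda\ge\binom{\lambda_1+q}q-\binom{\lambda_1+q}{q-1}.$$
If $q=i$, the right side is $D_i\ge D_j$. Otherwise it is at least a constant multiple of $k^{j+1/2}$, which exceeds $D_j$. ∎

Let $X$ be a $p\times k$ matrix with independent $N(0,1/(pk))$ entries. Its preshape $u$ is uniform, and a computation of chi-squared moments gives
$$E\|X-u\|^2\le C/k\le Cw_k^2 . \tag{7}$$
For $B\subset\{1,\dots,k\}$, let $X^B$ be obtained by replacing the columns in $B$ with those of an independent copy of $X$.

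By Ledoux and Zhu [17, Theorems 1 and 2], the empirical measure of $b\ge2$ independent standard Gaussian vectors in $\mathbb R^p$ has expected squared $2$-Wasserstein distance at most $Cw_b^2$ from their law. By the triangle inequality, for $|B|\ge k/3$,
$$E\min_\sigma\|X-\sigma X^B\|^2\le Cw_k^2, \tag{8}$$
where $\sigma$ ranges over the permutations of $B$. The bound persists if only even permutations are allowed, since $E\|X-\tau X\|^2=4/k$ for a fixed transposition $\tau$.

For a tuple $I$ of distinct labels, write $X_I$ for the corresponding columns.

**Lemma 4.2.** *Let $1\le\ell<p$, and let $V$ be an orthogonal representation with $\dim V<D_{\ell+1}$. Let $f:\mathbb R^{p\times k}\to V$ be $L$-Lipschitz, $SO(p)$-invariant and equivariant. Suppose that $X'$ has the same law as $X$, and that almost surely $X_I'\in SO(p)X_I$ for every $\ell$-tuple $I$. Then*
$$E\|f(X)-f(X')\|^2\le CL^2w_k^2 .$$

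**Proof.** By Lemma 4.1 and Pieri's rule, each constituent of $V$ occurs, up to a sign twist, in the permutation representation on $\ell$-tuples of distinct labels. After an isometric inclusion we may therefore write $f=(f_I)_I$, with vector-valued components satisfying
$$\|f\|^2=\sum_I\|f_I\|^2,\qquad f_{\sigma I}(\sigma x)=f_I(x)\quad\text{for even }\sigma .$$

Let $k/3\le|B|\le k/2$. If $I$ avoids $B$ and $\sigma$ is an even permutation of $B$, then $f_I(\sigma X^B)=f_I(X^B)$. Choosing $\sigma$ as in (8), we get
$$\sum_{I\cap B=\emptyset}E\|f_I(X)-f_I(X^B)\|^2\le CL^2w_k^2 .$$
The sum has at least $(k/4)^\ell$ terms. They are all equal, since the alternating group is transitive on disjoint pairs $(I,B)$ of the given sizes. So each term is at most $CL^2w_k^2k^{-\ell}$.

Split the complement of $I$ into two sets whose sizes differ by at most one, and resample them in turn. This gives
$$E\|f_I(X)-f_I(X^{I^c})\|^2\le CL^2w_k^2k^{-\ell}.$$
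The left side equals $2E\|f_I(X)-F_I(X_I)\|^2$, where $F_I(y)=E[f_I(X)\mid X_I=y]$. Summing over $I$,
$$\sum_IE\|f_I(X)-F_I(X_I)\|^2\le CL^2w_k^2 . \tag{9}$$
Each $F_I$ is $SO(p)$-invariant, because $f_I$ and the law of the other columns are. Hence $F_I(X_I)=F_I(X_I')$. Applying (9) to both $X$ and $X'$ completes the proof. ∎

**Proof of Theorems 4.1 and 4.2.** In Theorem 4.1 we may average the inner product of $V$ over $\mathfrak S_k$, since this preserves (6). So assume that the action is orthogonal.

In either theorem, regard $J$ as an $L$-Lipschitz function on a $G\times\mathfrak S_k$-invariant subset $\Omega$ of $\mathbb S$. Kirszbraun's theorem extends it to an $L$-Lipschitz function $f_0$ on $\mathbb R^{p\times k}$. The average $f(y)$ of $\sigma^{-1}f_0(R\sigma y)$ over $(R,\sigma)\in G\times\mathfrak S_k$ is an $L$-Lipschitz extension that is $G$-invariant and equivariant. We now choose $X'$, and write $u'$ for its preshape.

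In case (a), take $\ell=1$ and multiply the columns of $X$ by independent random signs. Each column of $X'$ is a rotation of the corresponding column of $X$. By the law of large numbers and (7), $u'u^T\to0$ in probability. Hence $d_{O(p)}(u,u')\to\sqrt2$ in probability.

In case (b) and in Theorem 4.2, take $\ell=p-1$ and $X'=\rho X$. Any $p-1$ vectors are fixed by some reflection, so $X_I'\in SO(p)X_I$. An orthogonal matrix of determinant $-1$ has $-1$ as an eigenvalue, and therefore
$$d_{SO(p)}(u,\rho u)\ge2s_p(u).$$
The right side tends to $2/\sqrt p$ in probability, since $uu^T\to I_p/p$.

In both cases, Lemma 4.2 and (7) yield
$$E\|f(u)-f(u')\|^2\le CL^2w_k^2,\qquad E\,d_G(u,u')\ge c . \tag{10}$$
This proves Theorem 4.2.

For $x\in\mathbb S$ put $\delta(x)=E\min_\sigma\|u-\sigma x\|$. This function is $1$-Lipschitz, and its mean is at most $Cw_k$ by (7) and (8). By Lévy's concentration inequality, for a large enough constant $C'$ the set
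$$\mathcal T=\{x:\ \delta(x)\le C'w_k\}$$
has probability at least $1-\exp(-kw_k^2)$.

Let $x\in\mathcal T$, let $\Omega$ be its $G\times\mathfrak S_k$-orbit, and suppose that (6) holds on $\Omega$. Passing to nearest points of $\Omega$ gives
$$\alpha\,d_G(u,u')\le\|f(u)-f(u')\|+2L\big(\operatorname{dist}(u,\Omega)+\operatorname{dist}(u',\Omega)\big).$$
Taking expectations and using (10), we obtain $c\alpha\le CLw_k$. ∎

## 5. Sharpness of the thresholds and of the exponent

**Proposition 5.1.** *For fixed $p\ge2$, the maps $J_R$ and $J_K$ have distortion at most $C$, for $d_{O(p)}$ and $d_{SO(p)}$ respectively, on the set $\{u\in\mathbb S:s_p(u)\ge1/(2\sqrt p)\}$. The probability of this set tends to one as $k\to\infty$.*

**Proof.** The rows of two preshapes lie in a subspace of $U$ of dimension $2p$, and $J_R(u)-J_R(v)=u^Tu-v^Tv$. By $O(U)$-equivariance it suffices to treat $k=2p+1$. There the claim holds because a smooth embedding is bi-Lipschitz on compact sets. The last assertion follows from $uu^T\to I_p/p$. ∎

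We have $N_R/D_2\to1$, and $N_K/D_p\to1$ for $p\ge3$. So for $p\ge3$ both thresholds in Theorem 4.1 are asymptotically sharp. The distortion bound is sharp as well.

**Theorem 5.1.** *Fix $p\ge3$, and let $G=O(p)$ or $SO(p)$. For large $k$ there is an $O(p)\times\mathfrak S_k$-invariant set $\Omega\subset\mathbb S$, of probability tending to one, and an equivariant map of $\Omega/G$ into an orthogonal representation of dimension at most $k^2/\log k$, with distortion at most*
$$\Gamma_k=Ck^{1/p}(\log k)^{2+p(p-1)/4}.$$

The idea is to place each shape in a moderately large space $\mathbb R^m$, in a position that is stable and does not depend on the labels. It is related to the use of weighted frames in place of canonical forms [14]. The following lemma is proved in the Appendix.

**Lemma 5.1.** *Let $p\ge3$ and $m=\lfloor k/(2\log k)\rfloor$. There is a set $\Omega$ as in Theorem 5.1 and a $\Gamma_k$-Lipschitz map $W$ from $\Omega$ to the $m\times p$ matrices with orthonormal columns, such that*
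$$W(Q\sigma u)=W(u)Q^{-1},\qquad Q\in O(p),\ \sigma\in\mathfrak S_k . \tag{11}$$

We also use a standard consequence of the matrix deviation inequality and Dudley's entropy bound [18, Theorems 9.1.1 and 8.1.3]. Let $\mathcal K$ be a subset of a Euclidean unit ball that is the image of a subset of the unit ball of $\mathbb R^d$ under a $K$-Lipschitz map, with $K\ge2$. If $\Pi$ has $q$ rows and independent $N(0,1/q)$ entries, then with probability at least $3/4$,
$$\sup_{y\in\mathcal K}\big|\,\|\Pi y\|-\|y\|\,\big|\le C\sqrt{d\log K/q}. \tag{12}$$

**Proof of Theorem 5.1.** Put $J(u)=W(u)u\in\mathbb R^{m\times k}$. By (11), $J$ is $O(p)$-invariant and is equivariant for the permutation of columns. It is $(1+\Gamma_k)$-Lipschitz for $d_{O(p)}$.

Write $W=W(u)$ and $W'=W(v)$. The contraction $W^TW'$ is a convex combination of orthogonal matrices, so
$$\|J(u)-J(v)\|^2=2-2\langle u,W^TW'v\rangle\ge d_{O(p)}(u,v)^2 .$$
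This settles the case $G=O(p)$.

For $G=SO(p)$, let $\pi(W)\in\Lambda^p\mathbb R^m$ be the exterior product of the columns of $W$. The quantities
$$\|\pi(W)-\pi(W')\|\qquad\text{and}\qquad\min_{R\in SO(p)}\|W-W'R\|$$
are comparable, with constants depending only on $p$. Indeed, one may reduce to $m=2p$, where $\pi$ is a smooth embedding of the compact oriented Grassmannian.

Every normalized difference $\pi(W)-\pi(W')$ has the form $(\Lambda^pY)z$, where $Y$ is an $m\times2p$ matrix with orthonormal columns and $z\in\Lambda^p\mathbb R^{2p}$ is a unit vector. Apply (12) with $d\le Cm$ and $K\le C$. It gives a linear map $\Pi'$ into at most $Cm$ dimensions that preserves the lengths of all these differences within a factor of two.

Append the coordinates $\Pi'\pi(W(u))$ to $J$. They are $C\Gamma_k$-Lipschitz and invariant under $SO(p)\times\mathfrak S_k$. For every $R\in SO(p)$,
$$d_{SO(p)}(u,v)\le\|W'Ru-W'v\|\le\|W'R-W\|+\|J(u)-J(v)\| .$$
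Minimizing over $R$ gives a constant lower Lipschitz bound for the enlarged map. Its dimension is at most $mk+Cm\le k^2/\log k$. ∎

An invariant set of probability at least $1/2$ contains a point of $\mathcal T$ together with all its relabelings. Thus we obtain the following.

**Corollary 5.1.** *Fix $p\ge3$. Let $\Delta_G(k,N)$ be the infimal distortion of equivariant maps into at most $N$ dimensions, defined on invariant subsets of $\mathbb S/G$ of probability at least $1/2$. As $k\to\infty$,*
$$\Delta_{O(p)}(k,N)=\begin{cases}k^{1/p+o(1)},&k^2/\log k\le N<D_2,\\O(1),&N\ge N_R,\end{cases}$$
$$\Delta_{SO(p)}(k,N)=\begin{cases}k^{1/p+o(1)},&k^2/\log k\le N<D_p,\\O(1),&N\ge N_K.\end{cases}$$

## 6. Application to protein and cranial landmarks

The protein structures in [1, Section 7.1] have $k=63$ atoms in $\mathbb R^3$. Their size-and-reflection-shape manifold has dimension $183$, and by Whitney's theorem it embeds smoothly in $\mathbb R^{366}$. The Schoenberg embedding uses $1953$ coordinates. By Theorem 3.1, any label-free mean on this manifold needs at least $1952$. On the whole space $S\Sigma_3^{63}$, which distinguishes a structure from its mirror image, the minimum is $39772$.

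For the planar cranial configurations in [1, Section 7.3], with $k=5$ and $k=8$, the minima are $15$ and $48$. The Veronese–Whitney embedding attains both. The results of Sections 4 and 5 are asymptotic, and we make no numerical claim from them for these values of $k$.

## Appendix

We prove Lemma 5.1. Put $r=k^{-1/p}$ and $g=p(p-1)/2$. Let $h=c_0r$, where $c_0$ is a small constant chosen below.

**Step 1. A label-free description that detects rotations.** Let $\varphi$ be the multiple of $y\mapsto(1-|y|/h)_+$ that is nonnegative and has norm one in $L^2(\mathbb R^p)$. Write $z_i=\sqrt k\,u^i$, and define
$$\Phi(u)=k^{-1/2}\max_i\varphi(\,\cdot-z_i)\in L^2(\mathbb R^p).$$
Since $|\max a_i-\max b_i|^2\le\sum|a_i-b_i|^2$ and $\|\nabla\varphi\|_2\le C/h$, the map $\Phi$ is $(C/h)$-Lipschitz. It is $\mathfrak S_k$-invariant, and
$$\|\Phi(Ru)-\Phi(Rv)\|=\|\Phi(u)-\Phi(v)\|,\qquad R\in O(p).$$
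Hence the set
$$\Omega_0=\{u:\ \|\Phi(Ru)-\Phi(u)\|\ge1/4\ \text{ for all }R\in O(p)\text{ with }\|R-I\|_{op}\ge r\}$$
is $O(p)\times\mathfrak S_k$-invariant. We show that its probability tends to one.

Fix $R$ with $\|R-I\|_{op}\ge r$. Call $i$ *good* if $z_i$ is farther than $2h$ from every $z_j$ with $j\ne i$, and from every $Rz_j$.

If $T:L_k^p\to\mathbb R^q$ is linear, with $q\le p$ and $TT^*\ge I/2$, then $\sqrt k\,Tu$ has a density bounded by a constant. This applies to $z_i-z_j$ and $z_i-Rz_j$ for $j\ne i$, and to $\langle e,z_i\rangle$ for a unit vector $e$. For a suitable $e$ we have $|z_i-Rz_i|\ge r|\langle e,z_i\rangle|$. Thus
$$P(i\text{ is not good})\le C(kh^p+h/r)\le1/2,$$
once $c_0$ is small enough.

The balls of radius $h$ about the good points are disjoint, and $\Phi(Ru)$ vanishes on them. So $\|\Phi(Ru)-\Phi(u)\|^2$ is at least the proportion of good labels, and
$$E\|\Phi(Ru)-\Phi(u)\|\ge1/2 .$$
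By Lévy's inequality, this norm is below $3/8$ with probability at most $2\exp(-ckh^2)$. The norm is also $(C/h)$-Lipschitz in $R$. A net of mesh $ch$ in $\{R:\|R-I\|_{op}\ge r\}$ has at most $k^C$ points, while $kh^2=c_0^2k^{1-2/p}$ and $p\ge3$. A union bound gives $P(\Omega_0)\to1$.

**Step 2. A frame in Hilbert space.** Put $t=(\log k)^2$. The Gaussian kernel on a Hilbert space is positive definite, so there are unit vectors $\Psi(u)$ in a Hilbert space $\mathcal H$ with
$$\langle\Psi(u),\Psi(v)\rangle=\exp\big(-t\|\Phi(u)-\Phi(v)\|^2\big).$$
The map $\Psi$ is $\mathfrak S_k$-invariant and $L_0$-Lipschitz, with $L_0=C(\log k)/r$. Using normalized Haar measure, define $B(u):\mathbb R^p\to\mathcal H\otimes\mathbb R^p$ by
$$B(u)y=\int_{O(p)}\Psi(Ru)\otimes Ry\ dR .$$
Then $B$ obeys the transformation rule (11).

For $u\in\Omega_0$ and $|y|=1$,
$$\|B(u)y\|^2=\int\langle\Psi(u),\Psi(Qu)\rangle\,\langle y,Qy\rangle\,dQ\ \ge\ cL_0^{-g}. \tag{13}$$
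Indeed, the integrand is nonnegative for $\|Q-I\|_{op}<r$, and at least $1/4$ for $\|Q-I\|_{op}\le1/L_0$. For $\|Q-I\|_{op}\ge r$ its modulus is at most $e^{-t/16}$, which is smaller than every power of $k$.

Let $u,v\in\Omega_0$ satisfy $\|\Phi(u)-\Phi(v)\|\le1/8$, and put $\Delta_R=\Psi(Ru)-\Psi(Rv)$. If $\|R-R'\|_{op}\ge r$, each of the four inner products in the expansion of $\langle\Delta_R,\Delta_{R'}\rangle$ is at most $e^{-t/64}$. The remaining pairs $(R,R')$ have measure at most $Cr^g$. Therefore
$$\|B(u)-B(v)\|^2\le p\iint|\langle\Delta_R,\Delta_{R'}\rangle|\,dR\,dR'\le C\big(r^gL_0^2\|u-v\|^2+e^{-t/64}\big). \tag{14}$$

The polar factor $\operatorname{pol}(B)=B(B^*B)^{-1/2}$ is $(1/s)$-Lipschitz on $\{s_p(B)\ge s\}$, because there $s\operatorname{pol}(B)$ is the nearest point to $B$ in the convex set $\{\|\cdot\|_{op}\le s\}$. Set $A=\operatorname{pol}(B)$. From (13) and (14),
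$$\|A(u)-A(v)\|\le L_1\|u-v\|+1/k,\qquad L_1=Ck^{1/p}(\log k)^{1+g/2}. \tag{15}$$
If instead $\|\Phi(u)-\Phi(v)\|>1/8$, then $\|u-v\|\ge ch$, while $\|A(u)-A(v)\|\le2\sqrt p$. So (15) holds throughout $\Omega_0$.

**Step 3. Smoothing.** Take a maximal $(kL_1)^{-1}$-separated subset of $\Omega_0$. On this finite set $A$ is $2L_1$-Lipschitz, and the ranges of its values lie in a finite-dimensional space $\mathcal H'$. By Kirszbraun's theorem, extend this restriction to a $2L_1$-Lipschitz map from $L_k^p$ to $\operatorname{Hom}(\mathbb R^p,\mathcal H')$. By (15), the extension is within $4/k$ of $A$ on $\Omega_0$.

Convolve the extension with a Gaussian of standard deviation $k^{-2}$ in each coordinate, and call the result $A_1$. Let $\tilde A(u)$ be the average of $A_1(Q\sigma u)Q$ over $O(p)\times\mathfrak S_k$. Then $\tilde A$ is smooth and satisfies (11). Its derivative has operator norm at most $2L_1$ and is $CL_1k^2$-Lipschitz. Since $L_1=o(\sqrt k)$, we also have $\|\tilde A-A\|\le5/k$ on $\Omega_0$.

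**Step 4. Projection to $\mathbb R^m$.** Let $\Pi:\mathcal H'\to\mathbb R^m$ have independent $N(0,1/m)$ entries. Apply (12) to the vectors
$$(2L_1)^{-1}\big(d_u\tilde A(a)\big)y,\qquad\|u\|,\ \|a\|,\ |y|\le1,$$
with $d\le3pk$ and $K\le Ck^2$. With probability at least $3/4$, the map $\Pi\tilde A$ is then $CL_1\log k$-Lipschitz on the unit ball.

For each fixed $u\in\Omega_0$,
$$E\big\|(\Pi\tilde A(u))^T\,\Pi\tilde A(u)-\tilde A(u)^*\tilde A(u)\big\|^2\le C/m .$$
So $s_p(\Pi\tilde A(u))<1/2$ has probability at most $C/m$. By Fubini's theorem and Markov's inequality, we can fix $\Pi$ so that the Lipschitz bound holds and the set
$$\Omega=\{u\in\Omega_0:\ s_p(\Pi\tilde A(u))\ge1/2\}$$
has probability at least $P(\Omega_0)-C/m$.

The set $\Omega$ is invariant. On it, $W=\operatorname{pol}(\Pi\tilde A)$ satisfies (11) and has Lipschitz constant at most $CL_1\log k$, which is of the form $\Gamma_k$. ∎
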